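# Sharp limits of Gaussian control variates for kernel estimation of short-time transition densities and application to a constrained forecast error model

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben Chaabane, Kebaier, Scavino and Tempone (2023) estimate the transition density of a stochastic differential equation (SDE) with a Gaussian kernel, using a linear SDE driven by the same Wiener process as a control variate. We determine, up to constants, how far this method can be improved. We consider an exactly simulated scalar diffusion that is smooth and elliptic near its initial state and satisfies a nonlinearity condition. The time step $\Delta$ is small, and the target lies at distance $O(\sqrt\Delta)$ from the initial state. We optimize over the linear SDE, the weight of the control variate, and all non-anticipative couplings of the two noises.

For bandwidths $h\le\Delta^{3/4}$, the smallest ratio of the controlled variance to the crude variance has order $h^2+\min(\Delta^{3/2},\Delta^{7/2}/h)$. With a common Wiener process, it has order $h^2+\min(1,\Delta^4/h^2)$. Sharing the noise is therefore suboptimal, and an explicit coupling of the distances to a target curve attains the optimal order. We deduce the order of the optimal mean squared error for every sample size $m$, for bandwidths up to a small multiple of $\sqrt\Delta$ and targets at which the leading bias does not vanish. At a fixed step, none of these controls improves the rate $m^{-4/5}$. The results cover the Jacobi-type forecast error model, at times when its coefficients are smooth, from all but at most two interior states.

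## 1 Introduction

Likelihood inference for a discretely observed diffusion requires its transition density over a short step, at one point for each observation. Ben Chaabane, Kebaier, Scavino and Tempone (2023) met this problem for a Jacobi-type model of solar power forecast errors, which extends the wind power model of Caballero, Kebaier, Scavino and Tempone (2021). They proposed a kernel estimator whose control variate is the same kernel evaluated at a Gaussian process driven by the same noise. They obtained the upper bound $O(m^{-4/5})$ for the mean squared error (MSE), which is also the rate of the crude estimator, and observed savings numerically. Their analysis leaves open how large the savings can be, and whether another Gaussian process or coupling would improve the rate.

Kohatsu-Higa and Pettersson (2002) and Kebaier and Kohatsu-Higa (2008) studied variance reduction for simulated densities by Malliavin calculus, and Giles, Nagapetyan and Ritter (2015) gave multilevel methods. Milstein, Schoenmakers and Spokoiny (2004) obtained better rates than forward kernel estimation by also simulating a reverse process. Our lower bounds concern forward kernel estimators with a Gaussian control variate and do not apply to these other methods.

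Couplings have also been studied directly. Bion-Nadal and Talay (2019) and Backhoff-Veraguas, Källblad and Robinson (2022) proved that sharing the noise is the optimal non-anticipative coupling of scalar SDEs for Wasserstein-type costs. Darshan, Eberle and Stoltz (2024) used the sticky coupling of Eberle and Zimmer (2019) as a control variate in sensitivity analysis, where shared noise can fail. Banerjee and Kendall (2017) showed that Markovian maximal couplings of diffusions with additive noise force the drift to be affine. The obstruction found here is similar in spirit. We know of no earlier lower bound for the kernel problem that holds uniformly over the auxiliary process and the coupling.

Our first contribution is such a lower bound, for small steps and under Conditions (H) and (N) below. It holds even if the control variate is designed with full knowledge of the density. Our second contribution is a *folded* coupling that attains the bound. For very small bandwidths it divides the variance by a factor of order $\Delta^{-3/2}$, whereas shared noise gains at most a constant factor.

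Section 2 states the results. Section 3 constructs the optimal controls and derives the results from estimates proved in Appendices A–D. Section 4 treats the forecast error model, and Section 5 concludes.

## 2 Gaussian control variates for the transition density of a scalar diffusion

We consider
$$dV_t=a(t,V_t)\,dt+b(t,V_t)\,dW_t,\qquad V_0=v_0,\tag{1}$$
under the following condition.

**(H)** Equation (1) has a pathwise unique strong solution on some interval $[0,t_0]$. In a neighborhood of $(0,v_0)$ in $[0,\infty)\times\mathbb R$, the coefficients are $C^\infty$ and $b>0$.

In this neighborhood, the Lamperti transform $L(t,x)=\int_{v_0}^x du/b(t,u)$ turns $V$ into a diffusion with unit noise and drift $\mu$, where $\mu(t,L(t,x))=\partial_tL+a/b-\frac12\partial_xb$. The nonlinearity condition is
$$\partial_xb(0,v_0)\ne0,\qquad \gamma:=\tfrac12\partial_x^2\mu(0,0)\ne0.\tag{N}$$

We fix $y\in\mathbb R$ and estimate the density $\rho(v)$ of $V_\Delta$ at
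$$v=v_0+y\,b(0,v_0)\sqrt\Delta.$$
The constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on (1) and $y$ unless stated otherwise. We write $\varphi_s$ for the centered normal density of variance $s$, and $\kappa_h=\varphi_{h^2}$.

**Definition 2.1.** The class $\mathcal A$ consists of the pairs $(\lambda,Z)$ with $\lambda\in\mathbb R$ and
$$Z=z+\int_0^\Delta g_t\,dB_t,$$
where

- $z\in\mathbb R$ and $g\in L^2[0,\Delta]$ are deterministic, and
- $B$ and $W$ are Wiener processes in a common filtration, possibly on an enlarged probability space.

The subclass $\mathcal S$ is defined by $B=W$. All choices may depend on $\Delta$, $h$, $m$, $v$ and the law of $V$.

The terminal value of a linear SDE with deterministic data and additive noise has this form. The correlation between $B$ and $W$ may depend on the past in any way. Given $m$ independent copies of $(V_\Delta,Z)$, the estimator is
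$$\widehat\rho_m=\frac1m\sum_{i=1}^m\Big(\kappa_h(V_\Delta^{(i)}-v)-\lambda\kappa_h(Z^{(i)}-v)\Big)+\lambda\,E\kappa_h(Z-v).\tag{2}$$
The crude estimator $\widetilde\rho_m$ corresponds to $\lambda=0$. The ratio $\mathcal R=\operatorname{Var}\widehat\rho_m/\operatorname{Var}\widetilde\rho_m$ does not depend on $m$.

**Theorem 2.2.** Assume (H) and (N). There is $\Delta_0>0$ such that, uniformly in $0<\Delta\le\Delta_0$ and $0<h\le\Delta^{3/4}$,
$$\inf_{\mathcal A}\mathcal R\asymp h^2+\min\Big(\Delta^{3/2},\frac{\Delta^{7/2}}h\Big),\qquad
\inf_{\mathcal S}\mathcal R\asymp h^2+\min\Big(1,\frac{\Delta^4}{h^2}\Big).$$
Both orders are attained with $\lambda=1$ by the controls of Section 3.1, which do not depend on $h$.

**Theorem 2.3.** Assume (H), (N) and $|y|\ne1$. There are $\Delta_0,h_0>0$ such that the following holds uniformly in $\Delta\le\Delta_0$ and $m\ge1$. The infimum of $E(\widehat\rho_m/\rho(v)-1)^2$ over the given class and over $0<h\le h_0\sqrt\Delta$ has the order shown below.

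| Class | Sample size | Optimal relative MSE | Attained at $h\asymp$ |
|---|---|---|---|
| $\mathcal A$ | $m\le\Delta^{-1}$ | $\Delta^{5/3}m^{-1}$ | $\Delta^{7/6}$ |
| $\mathcal A$ | $\Delta^{-1}\le m\le\Delta^{-6}$ | $\Delta^2m^{-2/3}$ | $\Delta m^{-1/6}$ |
| $\mathcal A$ | $m\ge\Delta^{-6}$ | $\Delta^{6/5}m^{-4/5}$ | $\Delta^{4/5}m^{-1/5}$ |
| $\mathcal S$ | $m\le\Delta^{-1/2}$ | $\Delta^{3/2}m^{-1}$ | $\Delta$ |
| $\mathcal S$ | $\Delta^{-1/2}\le m\le\Delta^{-15/2}$ | $\Delta^{12/7}m^{-4/7}$ | $\Delta^{13/14}m^{-1/7}$ |
| $\mathcal S$ | $m\ge\Delta^{-15/2}$ | $m^{-4/5}$ | $\Delta^{1/2}m^{-1/5}$ |

Remark: The floor $\Delta^{3/2}$ in Theorem 2.2 is caused by non-anticipation. Fix a small $\Delta$, and couple $V_\Delta$ by quantiles with a normal variable $Z$. Choose the mean and variance of $Z$ so that $Z-v=(V_\Delta-v)+O((V_\Delta-v)^2)$ near $v$. Then $\lambda=1$ gives $\mathcal R=O(h^2)$ as $h\to0$.

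## 3 Optimal control variates and bias–variance analysis

Throughout, $\Delta$ is sufficiently small. Except in Section 3.4, $h\le\Delta^{3/4}$.

### 3.1 The linearized and folded control variates

Let $\bar x$ solve $\dot{\bar x}_t=\mu(t,\bar x_t)$ with terminal value $\bar x_\Delta=L(\Delta,v)$. Define the *target curve* $\bar v$ by $L(t,\bar v_t)=\bar x_t$, and set
$$e_t=\exp\int_t^\Delta\partial_x\mu(s,\bar x_s)\,ds,\qquad \Sigma^2=\int_0^\Delta e_t^2\,dt,\qquad z_0=-e_0\bar x_0,\qquad b_*=b(\Delta,v).$$
Linearization along this curve gives a control in $\mathcal S$:
$$Z^{\rm lin}=v+b_*\Big(z_0+\int_0^\Delta e_t\,dW_t\Big).$$

Because the kernel is even, only the distance to the target has to be reproduced. With $\operatorname{sgn}0=1$, put
$$\Phi_t=|z_0|+\int_0^te_s\operatorname{sgn}(V_s-\bar v_s)\,dW_s,\qquad \Gamma_t=\Phi_t-\min\Big(0,\min_{s\le t}\Phi_s\Big).\tag{3}$$

We turn $\Gamma$ into a Gaussian process by the classical unfolding construction (see Prokaj 2009). Attach independent fair signs to the excursions of $\Gamma$, giving the initial excursion the sign $+$ if $\Gamma_0>0$. Call the result $\widetilde\Gamma$, and add its past to the filtration.

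Given $W$, the law of $\widetilde\Gamma|_{[0,t]}$ depends only on $\Gamma|_{[0,t]}$, so $W$ remains a Wiener process. Averaging over the signs of future excursions, and stopping $\Gamma$ at its next zero, shows that $\widetilde\Gamma$ is a martingale. So is $\widetilde\Gamma_t^2-\int_0^te_s^2ds$. By Lévy's theorem, $B=\int e^{-1}d\widetilde\Gamma$ is a Wiener process. Hence the folded control
$$Z^{\rm fold}=v+b_*\widetilde\Gamma_\Delta$$
belongs to $\mathcal A$. The signs never have to be simulated.

**Algorithm 1.** Kernel estimation with the folded control variate.

1. Compute $\bar v$, $e$, $\Sigma$, $z_0$ and $b_*$.
2. For $i=1,\dots,m$, simulate $V$, and accumulate $\Phi$ and its running minimum by (3).
3. Return $\frac1m\sum_i\big(\kappa_h(V^{(i)}_\Delta-v)-\kappa_h(b_*\Gamma^{(i)}_\Delta)\big)+\varphi_{h^2+b_*^2\Sigma^2}(b_*z_0)$.

### 3.2 Reduction to a nearly Brownian problem

Set
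$$\delta=\Delta^{3/2},\qquad R=\log(1/\Delta),\qquad r=\frac h{\sqrt2\,b_*\Sigma}\asymp\frac h{\sqrt\Delta}.$$
In particular, $r\le C\Delta^{1/4}$. Outside a fixed neighborhood of $v_0$, extend $L(t,\cdot)$ smoothly to an increasing bijection of $\mathbb R$. In the time scale $\hat t=\Sigma^{-2}\int_0^te_s^2ds\in[0,1]$, define
$$X^\circ_{\hat t}=\frac{e_t}\Sigma\big(L(t,V_t)-\bar x_t\big),\qquad \widehat W_{\hat t}=\frac1\Sigma\int_0^te_s\,dW_s.$$
This deterministic time change preserves both classes of controls, and $x_0:=X_0^\circ\to-y$ as $\Delta\to0$. While $|X^\circ|\le2R$, the process $X^\circ$ has noise $d\widehat W$ and drift
$$\beta^\circ(\hat t,x)=\frac\Sigma{e_t}\Big[\mu\Big(t,\bar x_t+\frac{\Sigma x}{e_t}\Big)-\mu(t,\bar x_t)-\partial_x\mu(t,\bar x_t)\frac{\Sigma x}{e_t}\Big].$$

From now on, $t$ denotes the new time. Since $e=1+O(\Delta)$ and $\bar x=O(\sqrt\Delta)$, Taylor's formula gives, for $|x|\le2R$,
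$$\beta^\circ=\delta x^2\gamma_\Delta(t,x),\qquad|\gamma_\Delta-\gamma|+|\partial_x\gamma_\Delta|+|\partial_t\gamma_\Delta|\le CR\sqrt\Delta.\tag{4}$$
Let $\beta=\beta^\circ\chi_0(x/R)$, where $\chi_0$ is smooth, equals $1$ on $[-1,1]$, and is supported in $[-2,2]$. Then $|\beta|\le C\delta x^2$. Let $X$ solve
$$dX_t=\beta(t,X_t)\,dt+d\widehat W_t,\qquad X_0=x_0.\tag{5}$$
The processes $X$ and $X^\circ$ agree until they reach $\pm R$.

We write $\|\cdot\|$ for the $L^2$ norm and put $K=\varphi_{r^2}^{1/2}$. Define
$$H^*=K\Big(\frac{V_\Delta-v}{b_*\Sigma}\Big),\qquad G=\lambda K\Big(\frac{Z-v}{b_*\Sigma}\Big),\qquad H=K(X_1).$$
By the choice of $r$,
$$\mathcal R=\operatorname{Var}(H^*-G)/\operatorname{Var}H^*.$$
Finally, let $\zeta=X_1/r$ and $\varsigma=\frac14\partial_xb(\Delta,v)\Sigma r$. By (N), $|\varsigma|\asymp h$. The following lemma is proved in Appendix A.

**Lemma 3.1.**

1. We have $\|H^*-H(1-\varsigma\zeta^3)\|\le Ch^2+\Delta^5$, $\ \|H^*-H\|\le Ch+\Delta^5$, and $\operatorname{Var}H^*\asymp1$.
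2. If $\nu:=\operatorname{Var}(H^*-G)^{1/2}+\Delta^5$ is below a small constant, then $\|H^*-G\|\le C\nu$ and $\lambda>0$.

### 3.3 Variance bounds

Define
$$\Theta_{\mathcal A}=\min(\delta,\delta^2/r),\qquad\Theta_{\mathcal S}=\min(1,\delta^2/r^2).$$
These have the orders of the two minima in Theorem 2.2, and $\Theta_{\mathcal S}\ge\Theta_{\mathcal A}\ge\Delta^3$.

**Proposition 3.2.** Let $\lambda=1$. Then $\|H-G\|^2\le C\Theta_{\mathcal S}$ for $Z^{\rm lin}$, and $\|H-G\|^2\le C\Theta_{\mathcal A}$ for $Z^{\rm fold}$.

**Proposition 3.3.** Let $(\lambda,Z)\in\mathcal A$ with $\lambda>0$.

1. We have $\|H-G\|^2\ge c\,\Theta_{\mathcal A}$.
2. If $(\lambda,Z)\in\mathcal S$, then $\|H-G\|^2\ge c\,\Theta_{\mathcal S}$.
3. For each $c_0>0$ there is $c>0$ such that $\|H^*-G\|\ge ch$ whenever $h\ge c_0\Delta^{7/6}$ and $\Delta$ is small enough.

Proposition 3.2 is proved in Appendix B, and Proposition 3.3 in Appendices C and D. The main step is the first lower bound. The conditional expectations of $H^2$ and $G^2$ are martingales, and each is at or near a deterministic ceiling when its process is on the target curve. We show that they must differ by order $\delta$ at an intermediate time, even after correcting for the ceilings. This difference has to be carried by paths that never reach the curve, and on such paths it has a large cost in $L^2$.

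*Proof of Theorem 2.2.* The upper bounds follow from Proposition 3.2 and Lemma 3.1.

For the lower bounds, let $\Theta$ be the quantity for the class considered. Since $h^2+\Theta\le2$, we may assume that $\nu$ is small. By Lemma 3.1, it then suffices to prove $\|H^*-G\|\ge c(h+\sqrt\Theta)$ for $\lambda>0$. Proposition 3.3 gives
$$\|H^*-G\|\ge c\sqrt\Theta-Ch-\Delta^5.$$
This settles the case $h\le c'\sqrt\Theta$, for a small constant $c'$. Otherwise $h\ge c\min(\Delta^{3/4},\Delta^{7/4}h^{-1/2})$, so $h\ge c_0\Delta^{7/6}$. The third assertion of Proposition 3.3 then applies. ∎

### 3.4 Choice of the bandwidth

*Proof of Theorem 2.3.* The law of $(V_{\Delta t}-v_0)/(b(0,v_0)\sqrt\Delta)$ has mass one and converges weakly to the law with density $\varphi_t$. It solves a Fokker–Planck equation whose coefficients converge locally, with all derivatives, to those of the heat equation. Interior parabolic regularity therefore gives convergence of the density at $t=1$ to $\varphi_1$ in $C^3([y-1,y+1])$.

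Put $\bar h=h/(b(0,v_0)\sqrt\Delta)\asymp r$. By Taylor's formula, the relative bias of (2) is $\frac12\bar h^2(y^2-1+o(1))$ as $\Delta,\bar h\to0$. The mass outside $[y-1,y+1]$ contributes only $O(\bar h^{-1}e^{-1/(2\bar h^2)})$. Thus the squared relative bias is $\asymp r^4$ for $h\le h_0\sqrt\Delta$.

For $h\le\Delta^{3/4}$, Lemma 3.1 shows that the crude estimator has relative variance $\asymp1/(mr)$. By Theorem 2.2, the best relative MSE at such a bandwidth is
$$\asymp r^4+\frac{\Delta r}m+\frac\Theta{mr}.\tag{6}$$
Minimizing the sum of the last two terms, and separately the sum of the first and last, gives the lower bounds
$$\frac{\Delta^{5/3}}m+\min\Big(\frac{\Delta^2}{m^{2/3}},\frac{\Delta^{6/5}}{m^{4/5}}\Big)\ \text{ for }\mathcal A,\qquad
\frac{\Delta^{3/2}}m+\min\Big(\frac{\Delta^{12/7}}{m^{4/7}},\frac1{m^{4/5}}\Big)\ \text{ for }\mathcal S,$$
up to constants. These are the orders in the table, and the listed bandwidths attain them in (6). If $\Delta^{3/4}<h\le h_0\sqrt\Delta$, the squared relative bias is at least $c\Delta$, which exceeds both orders. ∎

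## 4 Application: the constrained forecast error model

Place the time origin at an observation. The model of Ben Chaabane et al. (2023) is
$$dV_t=-\vartheta_tV_t\,dt+\sqrt{2\alpha\theta_0(V_t+q_t)(1-V_t-q_t)}\,dW_t.\tag{7}$$
Here $q_t$ is the thresholded normalized forecast, and $\vartheta_t$ is the reversion speed, including the logarithmic derivative of the upper bound. Put
$$A_t^-=\dot q_t+\vartheta_tq_t-\tfrac12\alpha\theta_0,\qquad A_t^+=\vartheta_t(1-q_t)-\dot q_t-\tfrac12\alpha\theta_0.$$
Their Condition (A′) requires $A_t^\pm\ge\frac12\alpha\theta_0>0$ and bounded $\vartheta$. Under this condition, their Theorem 2.1 gives a unique strong solution of (7).

**Corollary 4.1.** Assume (A′), and let $q$ and $\vartheta$ be smooth on some interval $[0,t_0]$. Theorem 2.2 holds for (7), and so does Theorem 2.3 when $|y|\neq1$, provided that
$$v_0+q_0\in(0,1)\setminus\bigg\{\frac12,\ \frac{\sqrt{A_0^-}}{\sqrt{A_0^-}+\sqrt{A_0^+}}\bigg\}.$$

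*Proof.* Condition (H) holds. Writing $x=v_0+q_0$, we have $\partial_xb(0,v_0)=0$ only if $x=\frac12$. By Itô's formula, $\omega_t=\arccos(1-2V_t-2q_t)$ satisfies
$$d\omega_t=\big(A_t^-\cot(\omega_t/2)-A_t^+\tan(\omega_t/2)\big)dt+\sqrt{2\alpha\theta_0}\,dW_t.$$
This is the Lamperti transform up to a constant factor and a time-dependent shift. At the initial point, the second derivative of its drift is
$$\frac{A_0^-(1-x)^2-A_0^+x^2}{2(x(1-x))^{3/2}},$$
which vanishes only at the second excluded value. ∎

The moment-matched control of Ben Chaabane et al. belongs to $\mathcal S$. In the setting of the corollary, their exponent $4/5$ therefore cannot be improved at a fixed small step. For $h\le\Delta^2$, no tuning of their auxiliary SDE gains more than a constant factor in variance. At the same bandwidths, Algorithm 1 gains a factor of order $\Delta^{-3/2}$.

## 5 Conclusions

Under (H) and (N), for small steps and $h\le\Delta^{3/4}$, we determined the order of the largest variance reduction available in (2). For small bandwidths, the limit comes from the curvature of the Lamperti drift, and it is reached by coupling distances to a target curve.

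The results assume exact simulation. We have not quantified $\Delta_0$ or the constants, so we make no numerical claim about the solar power data. Open questions include the effect of discretizing (3), the multidimensional case, and controls in which an arbitrary function of $Z$ replaces the kernel.

## Appendix A. Comparison with Brownian motion and proof of Lemma 3.1

Under $\mathbb E_{s,x}$, let $w$ be a Brownian motion with $w_s=x$. Set $\mathcal B(t,x)=\int_0^x\beta(t,u)\,du$. By Girsanov's theorem and Itô's formula, the law of (5) on $[s,t]$ has density
$$\mathcal D_{s,t}=\exp\Big(\mathcal B(t,w_t)-\mathcal B(s,w_s)-\int_s^t\big(\partial_t\mathcal B+\tfrac12\partial_x\beta+\tfrac12\beta^2\big)(u,w_u)\,du\Big)$$
with respect to the law of $w$. Using (4), the cutoff, and $1_{\{|x|>R\}}\le|x|/R$, we obtain, uniformly over paths,
$$\mathcal D_{s,t}=1+O(\delta R^3),\qquad\mathcal D_{s,t}=1+\gamma\delta\Lambda_{s,t}+O\big(\delta R^{-1}(1+\|w\|_\infty)^4\big),\tag{8}$$
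where
$$\Lambda_{s,t}=\tfrac13(w_t^3-w_s^3)-\int_s^tw_u\,du=\int_s^tw_u^2\,dw_u.$$

We also use the inequality of Carbery and Wright (2001). For a nonzero polynomial $Q$ of degree at most two in jointly Gaussian variables,
$$P(|Q|\le\theta\|Q\|)\le C\sqrt\theta,\qquad\theta>0,\tag{9}$$
with an absolute constant $C$. The inequality extends to $L^2$ limits of such polynomials.

*Proof of the first assertion.* We have $H^*=K(\psi(X_1^\circ))$, where $\psi$ is increasing and, for $|x|\le R$,
$$\psi(x)=x+\tfrac12\partial_xb(\Delta,v)\Sigma x^2+O(\Delta|x|^3).$$
Let $\mathcal E$ be the event that $X$ reaches $\pm R$. Outside $\mathcal E$, we have $H^*=He^{-\xi}$, where $\xi=\varsigma\zeta^3+O(h^2\zeta^4)$ and $|\xi|\le\min(Ch|\zeta|^3,\zeta^2/8)$. Hence
$$|H^*-H(1-\varsigma\zeta^3)|\le Ch^2r^{-1/2}(\zeta^4+\zeta^6)e^{-\zeta^2/8}.$$
The density of $X_1$ is bounded by (8), so the right side has norm $O(h^2)$.

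We now treat $\mathcal E$. From any starting time and any point of $[-|y|-1,|y|+1]$, the solution of (5) reaches $\pm R$ with probability at most $p=Ce^{-cR^2}$. This is smaller than any fixed power of $\Delta$. Moreover, $(H^*)^2\le C+C\varphi_{2r^2}(X_1^\circ)1_{\{|X^\circ_1|<1\}}$.

Let $\sigma_j$ be the successive times at which $X^\circ$ returns to $\pm1$ after visiting $\pm R$. Then $P(\sigma_j<1)\le p^j$. On $\mathcal E\cap\{|X_1^\circ|<1\}$, the process follows (5) after the last $\sigma_j$. Since $\sup_s\varphi_s(1)<\infty$, (8) gives
$$E[(H^*)^2;\mathcal E]\le C\sum_{j\ge1}p^j.$$
Also $H^2(1+\zeta^6)\le C\varphi_{2r^2}(X_1)$. The Markov property at the exit time therefore gives $E[H^2(1+\zeta^6);\mathcal E]\le Cp$.

This proves the first estimate. The other two follow from $\|H\zeta^3\|\le C$, $\ EH^2\asymp1$ and $EH=O(\sqrt r)$.

*Proof of the second assertion.* Let $a_0=E(G-H^*)$. Outside $\mathcal E$, the inequality $|X_1|\ge\sqrt r$ implies $H^*\le r^{-1/2}e^{-1/(8r)}\le\Delta^5$. Thus $P(H^*>\nu)\le\frac14$. With Chebyshev's inequality, this gives $P(|G-a_0|\le3\nu)\ge\frac12$.

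Suppose that $|a_0|/\nu$ exceeds a large constant. Then $G$ has the sign of $a_0$, so $G=a_0e^Q$, where $Q$ is a polynomial of degree at most two in one standard normal variable. We have $|Q|\le6\nu/|a_0|$ with probability at least $\frac12$. By (9), the coefficients of $Q$ are $O(\nu/|a_0|)$, and hence $\|G-a_0\|\le C\nu$. This gives $\operatorname{Var}H^*\le C\nu^2$, which is impossible for small $\nu$.

Therefore $|a_0|\le C\nu$ and $\|H^*-G\|\le C\nu$. Finally, $\lambda\le0$ would imply $\|H^*-G\|\ge\|H^*\|\ge c$. ∎

## Appendix B. Proof of Proposition 3.2

We have $|K'(x)|\le Cr^{-3/2}(1+|x|/r)^{-2}$. Therefore, if $\delta\le r$ and $|d|\le C\delta I$,
$$|K(x+d)-K(x)|^2\le C\delta^2r^{-3}(I^2+I^6)(1+|x|/r)^{-4}.\tag{10}$$

*The linearized control.* Here $G=K(x_0+\widehat W_1)$, and $|X_1-x_0-\widehat W_1|\le C\delta I$ with $I=\int_0^1X_t^2dt$. By (8) and the moments of the Brownian bridge, $E[I^2+I^6;X_1\in dx]\le C\,dx$. For $\delta\le r$, integrating (10) gives $\|H-G\|^2\le C\delta^2/r^2$. For $\delta>r$, we use $\|H\|+\|G\|\le C$.

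*The folded control.* Let $\widetilde W=\int\operatorname{sgn}(X)\,d\widehat W$, and let $\widehat\Gamma$ be the reflection of $|x_0|+\widetilde W$, defined as in (3). By Tanaka's formula, $D=|X|-\widehat\Gamma$ satisfies
$$dD_t=\operatorname{sgn}(X_t)\beta(t,X_t)\,dt+d\ell_t-d\hat\ell_t,\qquad D_0=0.$$
The increasing processes $\ell$ and $\hat\ell$ grow only at the zeros of $X$ and $\widehat\Gamma$, respectively.

For a path $w$, let $I(w)$ be the integral of $w^2$ from its last zero to time $1$, or over $[0,1]$ if it has no zero. While $D>0$, we have $X\ne0$, so $dD\le C\delta X^2dt$. While $D<0$, we have $\widehat\Gamma>|X|$, so $dD\ge-C\delta\widehat\Gamma^2dt$. Integrating from the last zero of $D$ yields
$$D_1^+\le C\delta I(X),\qquad D_1^-\le C\delta I(\widehat\Gamma).\tag{11}$$

The process $\widehat\Gamma$ agrees with the time-changed process $\Gamma/\Sigma$ until $X$ reaches $\pm R$. At that time both are at least $R-C\delta R^2\ge1$. Both are reflected Brownian motions, so the Markov property gives $\|G-K(\widehat\Gamma_1)\|^2\le Cp$. We may thus take $G=K(\widehat\Gamma_1)$.

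*Case $\delta\le r$.* Let $p^0_s(x,z)=\varphi_s(z-x)-\varphi_s(z+x)$ be the transition density of Brownian motion killed at zero. For $k\in\{2,6\}$ and $z>0$, Jensen's inequality gives
$$\frac{\mathbb E_{0,x_0}[I(w)^k;|w_1|\in dz]}{dz}\le\int_0^1\!\!\int_0^\infty\big(\varphi_t(x-x_0)+\varphi_t(x+x_0)\big)x^{2k}p^0_{1-t}(x,z)\,dx\,dt\le Cz.$$
For $t\le\frac12$, the last inequality uses $p^0_{1-t}(x,z)\le Cz$. For $t\ge\frac12$, it uses $\varphi_t(x\pm x_0)x^{2k}\le Cx$ and $\int_0^\infty xp^0_s(x,z)\,dx=z$.

This bound applies to $\widehat\Gamma$, and by (8) to $X$. We use (10) and (11) with $x=|X_1|$ on $\{D_1>0\}$, and with $x=\widehat\Gamma_1$ on $\{D_1<0\}$. It follows that
$$\|H-G\|^2\le C\delta^2r^{-3}\int_0^\infty z(1+z/r)^{-4}dz\le C\delta^2/r.$$

*Case $\delta>r$.* Let $S_t=1-t+r^2$ and $\mathcal U_t=\varphi_{S_t}(X_t)-\varphi_{S_t}(\widehat\Gamma_t)$. Then $\mathcal U_0=0$ and
$$d\mathcal U_t=\big(\varphi_{S_t}'(|X_t|)-\varphi_{S_t}'(\widehat\Gamma_t)\big)d\widetilde W_t+\beta(t,X_t)\varphi_{S_t}'(X_t)\,dt.$$
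For $0\le x\le z$,
$$|\varphi_1'(x)-\varphi_1'(z)|^2\le Ce^{-x^2/2}\min(1,z-x)^2\le C(\varphi_1(x)-\varphi_1(z)).$$
Thus $d\langle\mathcal U\rangle_t\le C_r|\mathcal U_t|\,dt$. By the occupation formula, the local time of $\mathcal U$ at zero vanishes; this is the argument of Le Gall (1983). Tanaka's formula now gives
$$\|H-G\|^2\le E|H^2-G^2|=E|\mathcal U_1|\le C\delta\sup_{x,s}x^2|\varphi_s'(x)|\le C\delta.\qquad∎$$

## Appendix C. Lower bound for all non-anticipative couplings

### C.1 Two martingales and their clocks

We write $E_t$ for conditional expectation in the common filtration. Set
$$Y_t=\frac{E_t[Z-v]}{\lambda^2b_*\Sigma},\qquad T_t=\frac{r^2}{\lambda^4}+\langle Y\rangle_1-\langle Y\rangle_t,\qquad S_t=1-t+r^2.$$
The clock $T$ is deterministic, positive, nonincreasing and absolutely continuous. We have $G^2=\varphi_{T_1}(Y_1)$. Consider the bounded continuous martingales
$$M_t=E_tH^2=:u(t,X_t),\qquad N_t=E_tG^2=\varphi_{T_t}(Y_t),$$
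and put $\bar M_t=(2\pi S_t)^{-1/2}$ and $\bar N_t=(2\pi T_t)^{-1/2}$.

The ratio $u(t,x)/\varphi_{S_t}(x)$ is the mean of $\mathcal D_{t,1}$ under the Brownian bridge from $(t,x)$ to $(1+r^2,0)$. By (8), this ratio is $1+O(\delta R^3)$, and
$$u(t,x)=\varphi_{S_t}(x)\big[1+\gamma\delta P_t(x)+O(\delta R^{-1}(1+|x|)^4)\big].\tag{12}$$
Here $P_t$, the bridge mean of $\Lambda_{t,1}$, is an odd polynomial of degree at most three with bounded coefficients. For fixed $t<1$, it tends to $-x^3/3-(1-t)x/2$ as $r\to0$.

Since $S_t\le2$ and $e^{-x^2/4}(1+C\delta(|x|+|x|^3))\le1+C'\delta^2$, we obtain
$$u(t,0)\ge\bar M_t(1-C\delta/R),\qquad\sup_xu(t,x)\le\bar M_t(1+C\delta/R).\tag{13}$$

Define $\eta=\|H-G\|+\delta R^3$ and $\eta_t=(E_t(H-G)^2)^{1/2}$. The conditional Minkowski inequality gives
$$|\sqrt{M_t}-\sqrt{N_t}|\le\eta_t.\tag{14}$$
For $s\le t$ and $k\in\{\frac12,\frac34\}$, Gaussian integration gives
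$$E_sN_t^k=k^{-1/2}(2\pi T_t)^{(1-k)/2}\varphi_{T_s+(1/k-1)T_t}(Y_s).\tag{15}$$
The same formula holds for $(M,S,X)$, up to a factor $1+O(\eta)$.

**Lemma C.1.** If $\eta$ is small enough, then $|T_t/S_t-1|\le C\eta$ for all $t\in[\frac14,1]$.

*Proof.* Let $s=\frac14$. The events $\{X_s\in[0,1]\}$ and $\{X_s\in[2,3]\}$ have probability at least $c$. Each therefore contains a set of positive probability on which $\eta_s\le C\eta$. Choose a typical outcome in each set, and write
$$A=\log\frac{T_s}{S_s},\quad\varrho=\frac{S_{1/2}}{S_s},\quad\varrho'=\frac{T_{1/2}}{T_s},\quad\xi=\frac{X_s^2}{S_s},\quad\xi'=\frac{Y_s^2}{T_s}.$$
By (14), at these outcomes $\sqrt{N_s}$ and $E_s\sqrt{N_{1/2}}$ are within $O(\eta)$ of their counterparts for $M$, which are bounded below. Taking logarithms gives
$$A+\xi'-\xi=O(\eta),$$
$$\frac A2+\log\frac{1+\varrho'}{\sqrt{\varrho'}}-\log\frac{1+\varrho}{\sqrt\varrho}+\frac{\xi'}{1+\varrho'}-\frac\xi{1+\varrho}=O(\eta).$$

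The two values of $\xi$ are bounded and differ by at least $3$. Subtracting the equations at the two outcomes therefore gives $\varrho'=\varrho+O(\eta)$. Eliminating $\xi'$ then gives $A\big(\frac12-\frac1{1+\varrho'}\big)=O(\eta)$. Since $\varrho$ is close to $\frac23$, we conclude that $A=O(\eta)$ and $\xi'=\xi+O(\eta)$.

Now fix $t\ge s$ and use the outcome with $X_s\in[2,3]$. By (14), (15) and the Cauchy–Schwarz inequality,
$$|E_sN_t^{3/4}-E_sM_t^{3/4}|\le\tfrac32\eta_s\big(E_s\sqrt{N_t}+E_s\sqrt{M_t}\big)^{1/2}\le C\eta\big(T_t^{1/8}+S_t^{1/8}\big).$$
Let $F(\sigma)=\sigma^{1/8}\varphi_{S_s+\sigma/3}(X_s)$, which is $\asymp\sigma^{1/8}$ on $(0,1]$. The last display and (15) imply $|\log F(T_t)-\log F(S_t)|\le C\eta$. Since $X_s^2\ge4$, we have $d\log F/d\log\sigma\ge\frac18$ on $(0,1]$. The claim follows. ∎

### C.2 Stopping at the target

Let $f_x(\sigma)=|x|\sigma^{-1}\varphi_\sigma(x)$ be the density of the Brownian passage time from $x$ to zero. Let $J_n=\{x:1/n\le|x|\le n\}$. For $x\in J_n$ and $\sigma\ge0$, the function $f$ and its first derivatives are bounded. Define the deterministic function
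$$d_t(x)=\int_t^1(\bar N_s-\bar M_s)f_x(s-t)\,ds,$$
which is **even** in $x$. By Lemma C.1, $|\bar N_s-\bar M_s|\le C\eta S_s^{-1/2}$ for $s\ge\frac14$. Hence $d_t=O(\eta)$ on $J_n$ for $t\ge\frac14$.

**Lemma C.2.** Let $t\in\{\frac14,\frac12\}$ and $n\ge2$, and let $\eta$ be small enough in terms of $n$. On $\{X_t\in J_n\}$,
$$|N_t-M_t-d_t(X_t)|\le C_n\big(\eta_t^2+\eta_t\sqrt r+\eta^2+\delta/R\big).$$

*Proof.* Constants may depend on $n$. The left side is bounded, so we may assume that $\eta_t$ is small. Then (14) and Lemma C.1 give
$$\big||Y_t|-|X_t|\big|\le C(\eta+\eta_t).\tag{16}$$

Let $\tau$ and $\tau'$ be the first zeros of $X$ and $Y$ after time $t$. We have $p_\sigma^0(x,z)\le Cz$ for $\sigma\ge\frac14$, and $T_1\asymp r^2$. Therefore
$$E_t[H^2;\tau\ge1]+E_t[G^2;\tau'\ge1]\le Cr.$$
The identity $G^2-H^2=(G-H)^2+2H(G-H)$, and its version with $G$ and $H$ exchanged, then give
$$\max\big(E_t[G^2-H^2;\tau\ge1],\ E_t[H^2-G^2;\tau'\ge1]\big)\le\eta_t^2+C\eta_t\sqrt r.\tag{17}$$

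*Upper bound.* Stop $N-M$ at $\tau\wedge1$. On $\{\tau<1\}$, we have $N_\tau\le\bar N_\tau$ and $M_\tau=u(\tau,0)$. By (8), the conditional density of $\tau$ is $f_{X_t}(s-t)(1+O(\eta))$. Using (13) and (17), we get
$$N_t-M_t\le d_t(X_t)+C\big(\eta^2+\delta/R+\eta_t^2+\eta_t\sqrt r\big).$$

*Lower bound.* Stop at $\tau'\wedge1$. On $\{\tau'<1\}$, we have $N_{\tau'}=\bar N_{\tau'}$, while (13) bounds $M_{\tau'}$ from above. Given the past, $Y$ is a Brownian motion run with the clock $T_t-T_s$. Hence
$$N_t-M_t\ge d'-C\big(\delta/R+\eta_t^2+\eta_t\sqrt r\big),\qquad d'=\int_t^1(\bar N_s-\bar M_s)f_{Y_t}(T_t-T_s)\,(-dT_s).$$

*Comparison of $d'$ with $d_t(X_t)$.* By (16) and Lemma C.1, replacing $f_{Y_t}(T_t-T_s)$ by $f_{X_t}(s-t)$ changes $d'$ by $O(\eta(\eta+\eta_t))$. The remaining difference is
$$\frac1{\sqrt{2\pi}}\int_t^1f_{X_t}(s-t)\big(T_s^{-1/2}-S_s^{-1/2}\big)(dS_s-dT_s).\tag{18}$$
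Let $Q=(\sqrt T-\sqrt S)^2/\sqrt S=O(\eta^2)$. Differentiation gives
$$dQ=(T^{-1/2}-S^{-1/2})(dS-dT)+\big(\tfrac32S^{-1/2}-T^{-1/2}-\tfrac12TS^{-3/2}\big)dS.$$
The last coefficient vanishes to second order at $T=S$, so it is $O(\eta^2S^{-1/2})$. Integration by parts shows that (18) is $O(\eta^2)$. ∎

### C.3 Proof of the first assertion of Proposition 3.3

If the assertion fails, there is a sequence of steps $\Delta\to0$, bandwidths and controls along which $\|H-G\|^2=o(\Theta_{\mathcal A})$. Along this sequence,
$$\eta^2=o(\delta),\qquad\|H-G\|\sqrt r=o(\delta).$$
Put $U_t=u(t,\cdot)+d_t$. For $t\in\{\frac14,\frac12\}$ and every $n$, Lemma C.2 gives
$$E\big[|N_t-U_t(X_t)|;\,X_t\in J_n\big]=o(\delta).\tag{19}$$
Uniformly on $J_n$, we have $U_t\to\varphi_{1-t}$. Because $d_t$ is even, (12) also gives
$$\frac{U_t(x)-U_t(-x)}{2\gamma\delta}\to\varphi_{1-t}'(x)\pi_t(x),\qquad\pi_t(x)=\frac{(1-t)x^2}3+\frac{(1-t)^2}2.\tag{20}$$

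Now let $s=\frac14$ and $t=\frac12$. Take an even function $F\in C_c^\infty(\mathbb R\setminus\{0\})$. We can write $F=\chi\circ\varphi_{1-t}$, with $\chi$ smooth and compactly supported in $(0,\varphi_{1-t}(0))$. Choose $n$ so that $\varphi_{1-t}(J_n^c)$ lies at positive distance from the support of $\chi$.

By (14), the event $\{X_t\notin J_n,\ \chi(N_t)\ne0\}$ forces $\eta_t\ge c$. It therefore has probability $o(\delta)$. With (19), this yields
$$E\big|\chi(N_t)-\chi(U_t(X_t))1_{J_n}(X_t)\big|=o(\delta).\tag{21}$$

By the symmetry of Gaussian increments, $E_s\chi(N_t)$ depends only on $|Y_s|$. It thus equals $\Psi(N_s)$ for a deterministic function $\Psi$ with $|\Psi|\le\|\chi\|_\infty$. By Lemma C.1, $\Psi$ converges in $C^1$ on compact subsets of $(0,\varphi_{1-s}(0))$. The limit $\Psi_0$ satisfies $\Psi_0(\varphi_{1-s}(x))=\mathbb E_{s,x}F(w_t)$.

Condition (21) at time $s$, and use (19) at time $s$. Since the density of $X_s$ is bounded below on $[-2,2]$,
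$$\int_{1\le|x|\le2}\Big|\mathbb E_{s,x}\big[\chi(U_t(w_t))1_{J_n}(w_t)\mathcal D_{s,t}\big]-\Psi(U_s(x))\Big|\,dx=o(\delta).$$
Subtract the expressions inside the absolute value at $x$ and $-x$, using the reflection $w\mapsto-w$. Divide by $2\gamma\delta$, and pass to the limit with (8) and (20). For all $x\in[1,2]$, we obtain
$$\mathbb E_{s,x}\big[F'(w_t)\pi_t(w_t)+F(w_t)\Lambda_{s,t}\big]=\pi_s(x)\,\mathbb E_{s,x}F'(w_t).\tag{22}$$

We can approximate $x^2$ by such test functions while keeping $|F|\le x^2$ and $|F'|\le C|x|$. By dominated convergence, (22) holds for $F(x)=x^2$. The Itô isometry gives $\mathbb E_{s,x}[w_t^2\Lambda_{s,t}]=2\int_s^t\mathbb E_{s,x}w_u^3\,du$.

Both sides of (22) are now polynomials in $x$. The coefficient of $x^3$ is $\frac23(1-t)+2(t-s)=\frac56$ on the left and $\frac23(1-s)=\frac12$ on the right. This is a contradiction. ∎

## Appendix D. Lower bounds for shared noise and for larger bandwidths

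We keep the notation of Appendix C.

*Proof of the second assertion of Proposition 3.3.* We may assume that $\eta$ is small. Write $Y_1=Y_0+\int_0^1g\,d\widehat W$. Lemma C.1 gives $\|g\|^2\ge T_{1/4}-T_1\ge\frac12$ and $T_1=r^2(1+O(\eta))$. By (4) and (5),
$$Y_1=Q(X)+O\big(\|g\|\delta R^{-1}(1+\|X\|_\infty)^3\big),\qquad Q(w)=Y_0+\int_0^1g\,dw-\gamma\delta\int_0^1g\,w^2dt.$$
The variable $H-G$ is a functional of $X$. By (8), we may compute its second moment under Wiener measure, losing at most a factor of two.

Condition on $w_1=x\in[r,2r]$. Then $w$ is a bounded linear function plus a standard Brownian bridge $\mathfrak b$. We claim that the conditional standard deviation of $Q$ is at least $c\delta\|g\|$. Let $\bar g=\int_0^1g\,dt$, and let $c_1$ be a small constant.

- If $\|g-\bar g\|\le c_1\|g\|$, consider the second-chaos component $-\gamma\delta\int g(\mathfrak b^2-E\mathfrak b^2)\,dt$. Its norm is at least $\delta(c|\bar g|-C\|g-\bar g\|)\ge c'\delta\|g\|$.
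- Otherwise, $\int g\,dw$ has conditional standard deviation $\|g-\bar g\|>c_1\|g\|$, while the last term of $Q$ has norm $O(\delta\|g\|)$.

This proves the claim. By (9), and Markov's inequality for the remainder, there is $c_2>0$ such that $Y_1$ lies in any given interval of length $c_2\delta$ with conditional probability at most $\frac14$.

Near the level $K(x)$, the function $\varphi_{T_1}^{1/2}$ has slope of order $r^{-3/2}$. Hence, for a small $c_3$, the inequality $|H-G|\le c_3r^{-1/2}\min(1,\delta/r)$ confines $Y_1$ to two intervals of length at most $c_2\delta$. It therefore fails with conditional probability at least $\frac12$. Since $P(w_1\in[r,2r])\ge cr$, we obtain $\|H-G\|^2\ge c\min(1,\delta^2/r^2)$. ∎

*Proof of the third assertion.* Suppose that $\|H^*-G\|=o(h)$ along a sequence with $\Delta\to0$ and $h\ge c_0\Delta^{7/6}$. Then $\eta\to0$ and $\delta R^3=o(h)$. Put
$$\widetilde G=(2\pi r^2)^{1/4}G,\qquad\widetilde H=e^{-\zeta^2/4}(1-\varsigma\zeta^3),\qquad s=1-r^2.$$
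Lemma 3.1 gives $\|\widetilde G-\widetilde H\|^2=o(rh^2)$. By (15) and Lemma C.1,
$$E_s\widetilde G=A\,(E_s\widetilde G^2)^\theta,\qquad\theta=\frac{T_s}{T_s+T_1}\to\frac23,$$
where $A$ is deterministic and has a positive limit.

For $k=1,2$, let $j_k(x)=E[\widetilde H^k\mid X_s=rx]$. The variables $\widetilde G$ and $\widetilde H$ are bounded, and $2\theta>1$. The conditional Minkowski inequality therefore gives
$$|j_1-Aj_2^\theta|(X_s/r)\le C\big(E_s(\widetilde G-\widetilde H)^2\big)^{1/2}.$$
On $[-1,1]$, the density of $X_s/r$ is at least $cr$, and both $j_k$ are bounded below. It follows that
$$\log j_1-\theta\log j_2-\log A=o(h)\quad\text{in }L^2[-1,1].\tag{23}$$

Given $X_s=rx$, the variable $\zeta$ has law $\mathcal N(x,1)$, up to a density $1+o(h)$ by (8). Tilting $\mathcal N(x,1)$ by $e^{-k\zeta^2/4}$ gives the normal law with mean $2x/(2+k)$ and variance $2/(2+k)$. Thus the odd part of $\log j_k$ is
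$$-k\varsigma\Big[\Big(\frac{2x}{2+k}\Big)^3+\frac{12x}{(2+k)^2}\Big]+o(h).$$
Take the odd part of (23) and divide by $-\varsigma$. The limit is a polynomial that must vanish on $[-1,1]$. Its cubic coefficient is $\frac8{27}-\frac23\cdot\frac14=\frac7{54}$, a contradiction. ∎
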